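# How Many Nodes Determine a Label? A Sharp Dichotomy for Random Graph Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph classification under random graph shift, every class is a random graph model (RGM), and a labeling function is assumed to return the class of a sampled graph. We determine how large the graphs must be for such a function to exist. We consider analytic RGMs with weighted edges whose node features leave $d$ latent dimensions unobserved. For two such models, either they differ only in their latent distribution and their graph laws are equivalent at every size, or a single graph with

$$N_d=\tfrac12(d+1)(d+2)+1$$

nodes tells them apart with probability one. The threshold is exact for every $d\ge1$: with one node fewer, the best classifier can be arbitrarily close to a coin flip. For typical kernels on a compact latent space the threshold is $2d+2$. The same $N_d$ nodes also suffice against an arbitrary measurable target model. If its graph law at that size is absolutely continuous with respect to that of the source, then it is a latent shift of the source.

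## 1 Introduction

Wan, Mu and Kaski (2026) study domain adaptation for graph classification by giving each class an RGM $\Gamma=(W,P,f)$. Latent points $x_i$ are drawn from $P$, and one observes the features $f(x_i)$ and the weights $W(x_i,x_j)$. A domain shift changes the latent distribution $P$ or the kernel $W$. Errors are measured against a labeling function that maps each graph to its class and is the same in both domains.

The existence of this function is an assumption, and it is a strong one. A graph can determine its class only if different classes have mutually singular graph laws. Convergence to the large-graph limit does not provide this, since the function must be correct at a finite size. This leads to our question:

*When does one finite graph determine the RGM that generated it, and how many nodes does it need?*

Counting parameters suggests an answer. A featureless graph has $\binom N2$ weights, which depend on $Nd$ latent coordinates, so relations among the weights must appear once $N\ge2d+2$. Two different kernels can, however, satisfy the same relations. We show that they can do so up to a size quadratic in $d$, and we find that size exactly.

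**Contributions.** We prove a dichotomy between equivalence and singularity at the size $N_d$, for all pairs of analytic kernels that satisfy a nondegeneracy condition. We show that $N_d$ is optimal, and that the parameter count gives the correct threshold for typical kernels. We then remove all regularity assumptions on the target model and show that $N_d$ nodes certify that a shift is purely latent.

**Related Works.** The reconstruction theorems of Gromov (1999) and Vershik (2002) determine a kernel from the laws of its random matrices of *all* sizes. Mémoli and Needham (2018) show that the two-point law does not determine a plane curve. Xu and Wu (2026) approximate the Gromov–Wasserstein distance through $N$-point laws as $N$ grows. Dubin, Gorski and Michelen (2026) separate two Riemannian manifolds by a finite configuration that depends on the pair.

The closest precedent is the theory of joint signatures of Olver (2001). It identifies submanifolds of one ambient space, under one given Lie group, from invariants of finitely many points, for example four points for Euclidean plane curves. Our lower bound lies in that setting and uses its dimension count. Our upper bound has no ambient space and no group: the two kernels are arbitrary and may live on different manifolds. It shows that Euclidean hypersurfaces are the worst case among all such kernels. Two-point functions that satisfy a relation on $d+2$ points form the opposite extreme, studied by Kulakov and by Mikhailichenko (1981). Our result on measurable targets is an almost-everywhere analogue, for general kernels, of the Euclidean embedding theorem of Menger (1931).

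Our rank computations follow rigidity theory (Asimow and Roth, 1978), where the measurement function is known and the points are sought. Cruickshank et al. (2023) treat general polynomial measurements and note that complete graphs need not be rigid. Eventual linearity of the rank is due to Kalai (1990); see also Garamvölgyi (2024, Lemmas 2.1 and 2.10). The last node in $N_d$ plays a role similar to vertex redundancy in Tanigawa (2015). We know of no earlier bound, depending on the dimension alone, that separates two arbitrary analytic kernels.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and use $\perp$ for mutual singularity, $\ll$ for absolute continuity and $\mathrm{TV}$ for total variation distance. Analytic means real-analytic. Standard facts that we use are listed in Appendix G.

**Definition 2.1 (Random Graph Model).** An RGM $\Gamma=(W,P,f)$ on a standard Borel space $\mathcal X$ consists of a symmetric Borel function $W:\mathcal X^2\to\mathbb R$, a probability measure $P$, and a Borel map $f:\mathcal X\to\mathbb R^F$. Its *graph map* and *graph law* at size $n$ are

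$$\Phi_n(x)=\Big((f(x_i))_{i\le n},\ (W(x_i,x_j))_{i<j\le n}\Big),\qquad \mu_n=(\Phi_n)_\sharp P^{\otimes n}.$$

Self-loops can be included by appending $W(x,x)$ to $f$. The laws are exchangeable, so forgetting the node order changes none of our statements. Primes denote the objects of a second RGM with the same $F$.

**Problem Formulation.** Each class $j\in[C]$ has a source model $\Gamma_S^j$ and a target model $\Gamma_T^j$. A *labeling function at size $N$* is a Borel function of the graph that equals $j$ almost surely on $N$-node graphs from $\Gamma_S^j$ and from $\Gamma_T^j$, for every $j$. It may use both features and weights, as a message-passing network does.

**Model Assumptions.** We require analyticity and the absence of redundant latent points.

**Definition 2.2 (Regular RGM).** An RGM is *regular* if the following hold.

- **(A1)** $\mathcal X$ is a connected analytic manifold of dimension $D\ge1$ without boundary, $W$ and $f$ are analytic, and $P$ has the same null sets as Lebesgue measure in charts.
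- **(A2)** The map $x\mapsto(f(x),W(x,\cdot))$ is injective. At every $x$, the components of $\mathrm df(x)$ and the covectors $\mathrm d_xW(x,z)$, $z\in\mathcal X$, span the cotangent space.
- **(A3)** $W>0$, and $\{x:W(x,z)\ge t\}$ is compact for all $z$ and all $t>0$.

Its *hidden dimension* is $d_\Gamma=D-k$, where $k$ is the largest rank of $\mathrm df$.

On a compact space, (A3) only says that weights are positive. Gaussian kernels on $\mathbb R^D$, or on a connected compact analytic submanifold, satisfy (A2) and (A3).

An *isomorphism* between regular RGMs is a homeomorphism $\varphi:\mathcal X\to\mathcal X'$ with $f'\circ\varphi=f$ and $W'(\varphi x,\varphi y)=W(x,y)$. It need not preserve $P$. Isomorphic models are therefore those that differ by a **latent shift**.

By (A2), finitely many of the functions $f'$ and $W'(\cdot,z')$ give local coordinates near any point. Hence every isomorphism is an analytic diffeomorphism and preserves null sets. This gives the second part of the next statement, and the first part follows from the definitions.

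**Proposition 2.3.** A labeling function at size $N$ exists if and only if any two models with different labels have mutually singular $N$-node laws. Isomorphic regular RGMs have equivalent laws at every size.

## 3 Main Results

Throughout, $d\ge1$ and $N_d=\frac12(d+1)(d+2)+1$. Thus $N_1=4$, $N_2=7$ and $N_3=11$.

**Theorem 3.1 (Main Theorem).**

1. Let $\Gamma$ and $\Gamma'$ be non-isomorphic regular RGMs, at least one of which has hidden dimension at most $d$. Then $\mu_N\perp\mu'_N$ for every $N\ge N_d$.
2. For every $\varepsilon>0$ there are non-isomorphic regular RGMs of hidden dimension $d$, with the same $P$ and $f$, such that $\mathrm{TV}(\mu_N,\mu'_N)<\varepsilon$ for every $N<N_d$.

**Implication I (existence of labels).** Suppose that all class models are regular with hidden dimension at most $d$. A labeling function exists at size $N_d$ if and only if no two models with different labels are isomorphic. If none exists at that size, none exists at any size. Adding the last node can take the Bayes error of two balanced classes from almost $1/2$ to $0$.

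**Implication II (two kinds of shift).** From size $N_d$ on, source and target laws never overlap partially. A latent shift only reweights the source graphs, and any other shift places the target on a set of source probability zero. This can happen with $P_S=P_T$, where the latent Wasserstein distance used as a shift indicator by Wan et al. (2026) vanishes.

**Implication III (value of features).** The threshold depends only on the latent dimensions that the features fail to reveal. It does not depend on $D$ otherwise, on Lipschitz constants, or on how close the two kernels are.

The next theorem assumes nothing about the target model.

**Theorem 3.2 (Arbitrary Targets).** Let $\Gamma$ be regular with $d_\Gamma\le d$, and let $\Gamma'$ be any RGM on a space $\Omega$. If $\mu'_{N_d}\ll\mu_{N_d}$, then there is a Borel map $\psi:\Omega\to\mathcal X$ such that, almost everywhere,

$$f'(\omega)=f(\psi\omega),\qquad W'(\omega,\omega')=W(\psi\omega,\psi\omega').$$

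If in addition $\mu'_{N_d}=\mu_{N_d}$ and $\Gamma$ has no automorphism other than the identity, then $\mu'_n=\mu_n$ for all $n$.

For typical kernels the threshold is linear in $d$.

**Proposition 3.3 (Typical Kernels).** Fix a compact $\mathcal X$, and fix $P$ and $f$ as in (A1) with hidden dimension $d$. Among the kernels that make $\Gamma$ regular, there is a $C^1$-open dense set for which:

1. $\mu_{2d+2}\perp\mu'_{2d+2}$ for every regular $\Gamma'$ not isomorphic to $\Gamma$;
2. $\mu_{2d+1}\not\perp\mu'_{2d+1}$ for some regular $\Gamma'$ not isomorphic to $\Gamma$.

The following subsections present the three steps behind Theorem 3.1(1). Proofs are in the appendices.

### 3.1 Counting Invisible Motions

Let $r_n$ be the largest rank of $\mathrm d\Phi_n$, with $r_0=0$, and put $\nu_n=nD-r_n$. This is the number of independent motions of $n$ latent points that do not change the graph. Define the *critical size*

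$$N(\Gamma)=\min\{N\ge d_\Gamma+2:\ \nu_N=\nu_{N-1}\}.$$

**Proposition 3.4.** Let $\Gamma$ be regular with $d_\Gamma\le d$. Then $N(\Gamma)\le N_d-\nu_{N(\Gamma)}$, and $\nu_N=\nu_{N-1}$ for every $N\ge N(\Gamma)$.

The quadratic threshold comes from this count. On $d+1$ nodes there are at most $d(d+1)/2$ invisible motions, and each further node may remove only one of them.

### 3.2 From Overlapping Laws to Node-wise Maps

Call $x\in\mathcal X^n$ *generic* if, for every set of components of $\Phi_n$ and every set of nodes, the differential of those components with respect to those nodes has its largest possible rank at $x$. Generic configurations form an open set of full measure, invariant under automorphisms and under permutations of the nodes. Their subconfigurations are generic.

Call $x\in\mathcal X^n$ and $x'\in\mathcal X'^n$ *matched* if $\Phi_n(x)=\Phi'_n(x')$ and they have neighborhoods of generic configurations that $\Phi_n$ and $\Phi'_n$ map submersively onto the same analytic submanifold $\Sigma$.

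**Lemma 3.5.** Let $\Gamma$ and $\Gamma'$ be regular.

1. If $r_n=r'_n$, there is a Borel set $Z_n$, null for $\mu_n$ and $\mu'_n$, such that generic $x,x'$ with $\Phi_n(x)=\Phi'_n(x')\notin Z_n$ are matched.
2. If $\mu_n\not\perp\mu'_n$, a matched pair exists.
3. If a matched pair exists at size $n$, then $r_s=r'_s$ for all $s\le n$.

A matched pair relates whole configurations, so the position $x'_i$ could depend on all of $x_1,\dots,x_n$. The central step shows that from the critical size on, it can be chosen to depend on $x_i$ alone.

**Proposition 3.6 (Splitting).** Let $\Gamma,\Gamma'$ be regular with $d_\Gamma\le d_{\Gamma'}$, and let $x,x'$ be matched at a size $N\ge N(\Gamma)$. Then there are analytic diffeomorphisms $\varphi_i:U_i\to U'_i$ between neighborhoods of $x_i$ and $x'_i$, with $\varphi_i(x_i)=x'_i$, such that

$$f'(\varphi_iy)=f(y),\qquad W'(\varphi_iy,\varphi_jz)=W(y,z)\qquad(y\in U_i,\ z\in U_j,\ i\ne j).\tag{1}$$

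### 3.3 From Node-wise Maps to an Isomorphism

**Proposition 3.7 (Extension).** Let $\Gamma,\Gamma'$ be regular. If at least three analytic diffeomorphisms $\varphi_i:U_i\to U'_i$ between nonempty open sets satisfy (1), then they are all restrictions of one isomorphism.

## 4 Examples

**Example 1: A change of bandwidth.** Let $f$ be constant, let $A$ be diagonal with distinct positive entries, and put

$$W_t(x,y)=\exp\big(-t^2\|A(x-y)\|^2\big),\qquad t>0.\tag{2}$$

On the latent space $\mathbb R^{d+1}$, changing $t$ is a rescaling. It is a latent shift, and no graph size determines $t$ with certainty. On the unit sphere $\mathbb S^d$, exactly $N_d$ nodes are needed to separate nearby values of $t$. This example proves Theorem 3.1(2).

**Example 2: Latent shifts can be invisible at any given size.** On the circle, take $f$ constant and $W(x,y)=e^{\cos(x-y)}$. For an integer $M\ge2$, consider the two densities proportional to $1+\frac13(\cos x\pm\cos Mx)$.

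A function of the graph is invariant under a common rotation. So in the Fourier expansion of the product density, only terms whose frequencies sum to zero contribute to its mean. Such a term can depend on the sign only if it has a frequency $\pm M$ and at least $M$ frequencies $\pm1$. The two laws therefore coincide for $n\le M$.

They differ for $n=M+1$. Indeed, $\cos(x_1+\dots+x_M-Mx_{M+1})$ is a function of the graph, with mean $\pm6^{-M-1}$. Thus the last claim of Theorem 3.2 fails without a condition on automorphisms. Pairs of this kind are standard in multi-reference alignment (Bandeira et al., 2020).

**Example 3: Smoothness is not enough.** On a compact latent space, raise the maximum of $W$ by a smooth symmetric bump supported in $B\times B$, for a small ball $B$. The new kernel is not isomorphic to $W$. Graphs with no node in $B$ are unchanged, so the two laws are not singular at any size.

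## 5 Conclusion

For regular RGMs, the existence of a labeling function is decided at the size $N_d$, and in general at no smaller size. The result concerns exactly observed weights, as in the model of Wan et al. (2026). We give no rates under noise and do not claim that a given architecture computes the labeling function. We also have not shown that $N_d$ is optimal in Theorem 3.2.

## A Bounding the Critical Size

**Lemma A.1 (Trilateration).** Let $x\in\mathcal X^n$ be generic, $I\subset[n]$ and $i\notin I$. Then $y\mapsto(f(y),(W(y,x_j))_{j\in I})$ has rank $k+\min(|I|,d_\Gamma)$ at $x_i$. Consequently,

$$r_{n+1}-r_n\ge k+\min(n,d_\Gamma).\tag{3}$$

*Proof.* The rank cannot exceed the stated value. To attain it somewhere, take a point $y$ at which $\mathrm df$ has rank $k$. By (A2), we can choose points $z_1,z_2,\dots$ so that each $\mathrm d_yW(y,z_l)$ raises the rank by one until it reaches $D$. Genericity then gives this rank at $x_i$.

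The components of $\Phi_n$ do not depend on $x_{n+1}$, so the Jacobian of $\Phi_{n+1}$ is block triangular. This gives (3). ∎

*Proof of Proposition 3.4.* Write $e=d_\Gamma$. By (3), $\nu_{n+1}-\nu_n\le e-\min(n,e)$. Hence $\nu_{e+1}\le e(e+1)/2$, and $\nu_n$ is nonincreasing for $n\ge e$. In particular $N(\Gamma)$ is finite. The sequence decreases strictly from $n=e+1$ to $n=N(\Gamma)-1$, so

$$\nu_{N(\Gamma)}\le\tfrac12e(e+1)-\big(N(\Gamma)-e-2\big)\le N_d-N(\Gamma).$$

For the second claim, let $n=N(\Gamma)-1\ge e+1$, so that $r_{n+1}=r_n+D$. Consider a generic configuration with nodes $1,\dots,n$ and one more node $v$. Call the rows $\mathrm df(x_v),\mathrm dW(x_v,x_1),\dots,\mathrm dW(x_v,x_e)$ of the Jacobian *basic*. They span at most $D$ dimensions. By Lemma A.1, together with the rows of $\mathrm d\Phi_n$ they have rank $r_n+D$, so together they span all rows.

Now take a generic configuration with nodes $1,\dots,n'$ and $v$, where $n'>n$. For each $j\le n'$, apply the previous paragraph to $v$ and a set of $n$ nodes that contains $[e]\cup\{j\}$. It shows that $\mathrm dW(x_v,x_j)$ is spanned by the basic rows and the rows of $\mathrm d\Phi_{n'}$. Thus $r_{n'+1}-r_{n'}\le D$, and (3) gives equality. ∎

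## B Matching and Splitting

*Proof of Lemma 3.5.* By the constant rank theorem, the generic set is covered by countably many open sets, each mapped submersively by $\Phi_n$ onto an embedded analytic submanifold $\Sigma_\alpha$ of dimension $r_n$. Preimages of null sets under submersions are null. So $\mu_n$ is carried by $\bigcup_\alpha\Sigma_\alpha$ and is absolutely continuous with respect to the Hausdorff measure $\mathcal H^{r_n}$. Define $\Sigma'_\beta$ in the same way. If $r_n\ne r'_n$, it follows that $\mu_n\perp\mu'_n$.

(1) Near a point $a\in\Sigma_\alpha\cap\Sigma'_\beta$, write $\Sigma'_\beta=\{h=0\}$ with $h$ analytic. If $h$ vanishes on $\Sigma_\alpha$ near $a$, the two manifolds coincide near $a$, because their dimensions agree. Otherwise their intersection is $\mathcal H^{r_n}$-null near $a$, by (F1). By second countability, the intersection points of the second kind form a null set. Let $Z_n$ be a Borel $\mathcal H^{r_n}$-null set that contains them for all $\alpha,\beta$.

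(2) We have $r_n=r'_n$. The sets $\bigcup_\alpha\Sigma_\alpha\setminus Z_n$ and $\bigcup_\beta\Sigma'_\beta\setminus Z_n$ carry $\mu_n$ and $\mu'_n$, so they intersect. Apply (1).

(3) Let $a=\Phi_n(x)$. Both differentials map onto $T_a\Sigma$. Hence $r_s$ and $r'_s$ both equal the rank on $T_a\Sigma$ of the projection to the subgraph on $[s]$. ∎

*Proof of Proposition 3.6.* Write $e=d_\Gamma$. Lemma 3.5(3) gives $k=r_1=r'_1=k'$. By Proposition 3.4 and (3),

$$k+e=r_N-r_{N-1}=r'_N-r'_{N-1}\ge k+\min(N-1,d_{\Gamma'}).$$

Since $N-1>e$, we get $d_{\Gamma'}\le e$. Therefore $d_{\Gamma'}=e$ and $D'=D$.

Let $U,U'$ be the neighborhoods from the definition of a matched pair, and put

$$Y=\{(y,y')\in U\times U':\Phi_N(y)=\Phi'_N(y')\}.$$

As a fiber product of submersions, $Y$ is an analytic manifold. Its tangent vectors are the pairs $(v,v')$ with $\mathrm d\Phi_Nv=\mathrm d\Phi'_Nv'$. For $I\subset[N]$, let $V_I$ consist of the tangent vectors with $v_l=v'_l=0$ for all $l\notin I$.

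*Moving one node.* Let $a=\Phi_N(y)$, and let $K_i\subset T_a\Sigma$ be the kernel of the projection that deletes node $i$ from the graph. Its dimension is $r_N-r_{N-1}=D$. By Lemma A.1, $\mathrm d\Phi_N$ maps the $i$-th factor $T_{y_i}\mathcal X$ injectively into $K_i$, hence bijectively. The same holds for $\mathrm d\Phi'_N$. Thus $V_{\{i\}}$ is the graph of a linear isomorphism $T_{y_i}\mathcal X\to T_{y'_i}\mathcal X'$.

*Moving two nodes.* Let $i\ne j$ and $(0,v')\in V_{\{i,j\}}$. Then $\mathrm d\Phi'_Nv'=0$, and $v'$ vanishes at the other $N-2\ge e$ nodes. Lemma A.1 gives $v'_i=v'_j=0$. So $\dim V_{\{i,j\}}\le2D$, and

$$V_{\{i,j\}}=V_{\{i\}}\oplus V_{\{j\}}.$$

*Integration.* For $|I|\le2$, the space $V_I$ has constant dimension and is the kernel of the differential of a map, namely the projection of $Y$ to the nodes outside $I$. It is therefore an involutive analytic distribution. The bracket of a section of $V_{\{i\}}$ with a section of $V_{\{j\}}$ thus lies in $V_{\{i\}}+V_{\{j\}}$. It follows that $V=\bigoplus_iV_{\{i\}}$ is involutive.

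By the Frobenius theorem, $V$ has an analytic integral manifold through $(x,x')$. It projects locally diffeomorphically to both $\mathcal X^N$ and $\mathcal X'^N$. So it is locally the graph of an analytic diffeomorphism $\Psi$, with $\Phi'_N\circ\Psi=\Phi_N$ and with block diagonal differential. On a product of small connected neighborhoods, $\Psi=\varphi_1\times\dots\times\varphi_N$. This is (1). ∎

## C Extension to an Isomorphism

*Proof of Proposition 3.7.* Consider the closed relation

$$R=\{(x,x'):\ f(x)=f'(x'),\ \ W(x,z)=W'(x',\varphi_3z)\text{ for all }z\in U_3\}.$$

By (F1) and (A2), each coordinate of a pair in $R$ determines the other. So $R$ is the graph of a partial injection $\varphi$. By (1), it extends $\varphi_i$ for every $i\ne3$.

Let $A$ be the set of points near which $\varphi$ is defined and analytic. It is open and contains $U_1$. We show that it is closed.

Let $x_s\to x$ with $x_s\in A$. For a fixed $z\in U_3$ we have $W'(\varphi x_s,\varphi_3z)\to W(x,z)>0$. By (A3), we may pass to a subsequence with $\varphi x_s\to x'$. Then $(x,x')\in R$.

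By (A2) and (F1), there are $z_1,\dots,z_q\in U_3$ such that

$$T'(y')=\big(f'(y'),(W'(y',\varphi_3z_l))_{l\le q}\big)$$

is an immersion at $x'$. It embeds a neighborhood $O'$ of $x'$ onto the zero set of an analytic map $h$ defined on an open set $B$. The map $T(y)=(f(y),(W(y,z_l))_{l\le q})$ sends a connected neighborhood $O$ of $x$ into $B$.

For large $s$, we have $x_s\in O$ and $\varphi x_s\in O'$, and $T=T'\circ\varphi$ near $x_s$. Hence $h\circ T$ vanishes near $x_s$, and so on all of $O$. The map $(T'|_{O'})^{-1}\circ T$ is therefore analytic on $O$ and equals $\varphi$ near $x_s$. By (F1), it satisfies the equations that define $R$ throughout $O$. Thus $x\in A$.

Connectedness gives $A=\mathcal X$. Exchanging the two models shows that $\varphi$ is onto with an analytic inverse. The identity $W'(\varphi x,\varphi y)=W(x,y)$ holds on $U_1\times U_2$, hence everywhere. So $\varphi$ is an isomorphism.

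Finally, for $z\in U_3$ we have $W'(\varphi x,\varphi_3z)=W(x,z)=W'(\varphi x,\varphi z)$ for all $x$, and $f'(\varphi_3z)=f'(\varphi z)$. By (A2), $\varphi_3z=\varphi z$. ∎

## D Proof of Theorem 3.1

**Part 1.** We may assume that $d_\Gamma\le d_{\Gamma'}$, so $d_\Gamma\le d$. Proposition 3.4 gives $N\ge N(\Gamma)$, and $N\ge4$. If $\mu_N\not\perp\mu'_N$, Lemma 3.5 gives a matched pair. Propositions 3.6 and 3.7 then give an isomorphism, contrary to the hypothesis.

**Part 2.** Let $\Gamma_t$ have the kernel (2) on $\mathbb S^d$, with $P$ uniform, $f$ constant and $A=\mathrm{diag}(a_1,\dots,a_{d+1})$.

The function $W_t(x,\cdot)$ equals $1$ only at $x$. A tangent vector $v$ annihilated by all $\mathrm d_xW_t(x,z)$ satisfies $\langle x-z,A^2v\rangle=0$ for all $z\in\mathbb S^d$, so $v=0$. Thus $\Gamma_t$ is regular with hidden dimension $d$. Different values of $t$ give different values of $\min W_t$, so the models are pairwise non-isomorphic.

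Let $E=A\,\mathbb S^d$, and let $\mathbb G$ be the group of orientation-preserving rigid motions of $\mathbb R^{d+1}$. Its dimension is $m=N_d-1$. Hence

$$\Theta:\mathbb G\times E^m\to(\mathbb R^{d+1})^m,\qquad\Theta(g,y)=(gy_1,\dots,gy_m)$$

is a map between manifolds of equal dimension. Its differential at $(g,y)$ is singular exactly when some nonzero field $z\mapsto Bz+b$, with $B$ skew-symmetric, is tangent to $E$ at all of $y_1,\dots,y_m$. Tangency at $z$ means that

$$\langle Bz+b,A^{-2}z\rangle=\sum_{i<j}B_{ij}(a_i^{-2}-a_j^{-2})z_iz_j+\sum_ib_ia_i^{-2}z_i$$

vanishes. If it vanishes on all of $E$, then separating the even and odd parts gives $B=0$ and $b=0$.

These functions therefore form an $m$-dimensional space of functions on $E$. Their evaluation determinant is nonzero at some $m$-tuple, and by (F1) at almost every $m$-tuple. So $\Theta$ is a local diffeomorphism almost everywhere.

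Draw $x_1,\dots,x_m$ from $P$, and draw $g$ independently from a density on $\mathbb G$. Then $Y=(gAx_1,\dots,gAx_m)$ has a Lebesgue density. The $m$-node graph of $\Gamma_t$ has weights $\exp(-\|tY_i-tY_j\|^2)$, which is a fixed function of $tY$. Writing $\mu^t_m$ for its law, we obtain

$$\mathrm{TV}(\mu^t_m,\mu^1_m)\le\mathrm{TV}\big(\mathrm{law}(tY),\mathrm{law}(Y)\big)\longrightarrow0\qquad(t\to1),$$

because dilation is continuous in $L^1$. Smaller graphs are marginals of this one. ∎

## E Proof of Proposition 3.3

Let $n=2d+1$, and consider the kernels with $\nu_n=0$. This condition says that some minor of the Jacobian is nonzero at some configuration, so it is $C^1$-open.

*Density.* By (A2) and compactness, $f$ and finitely many functions $W(\cdot,z)$ embed $\mathcal X$ analytically in a Euclidean space. This also shows that regularity survives $C^1$-small analytic perturbations of $W$.

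Choose distinct points $x_1,\dots,x_n$ at which $\mathrm df$ has rank $k$. For $j\in\{i+1,\dots,i+d\}$ modulo $n$, choose covectors $u_{ij}$ that together with $\mathrm df(x_i)$ span the cotangent space at $x_i$. Set $u_{ij}=0$ for the other $j\ne i$. By Hermite interpolation and symmetrization, there is a symmetric polynomial $H$ with $\mathrm d_xH(x_i,x_j)=u_{ij}$ for all $i\ne j$.

For the pair $(H,f)$, every row of the Jacobian involves a single node, and the Jacobian is injective. Take the minor formed by all edge rows and $k$ independent feature rows per node. For $W+\varepsilon H$, this minor is a polynomial in $\varepsilon$ with nonzero leading coefficient. So $\nu_n=0$ for all small $\varepsilon\ne0$.

*Part 1.* We have $\nu_{n+1}=\nu_n=0$, so $N(\Gamma)\le n+1$. Suppose that $\mu_{n+1}\not\perp\mu'_{n+1}$. Lemma 3.5 gives a matched pair, and it gives $k=k'$ and $nD=r_n=r'_n\le nD'$. Hence $d_\Gamma\le d_{\Gamma'}$, and Propositions 3.6 and 3.7 give an isomorphism.

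*Part 2.* On a small neighborhood $\prod_iU_i$ of a generic point, $\Phi_n$ is an immersion into the manifold $\prod_if(U_i)\times\mathbb R^{nd}$. This manifold has dimension $nk+nd=nD$. So $\mu_n$ dominates a measure equivalent to volume on an open subset of it.

Replacing $W$ by $W+\eta$ translates that subset in the edge coordinates. For small $\eta>0$ the two subsets intersect, so the laws are not singular. The two kernels have different maxima and are not isomorphic. ∎

## F Proof of Theorem 3.2

**Lemma F.1.** For almost every $x\in\mathcal X^{d_\Gamma+1}$, the only automorphism of $\Gamma$ that fixes every $x_i$ is the identity.

*Proof.* The automorphisms form a closed subgroup of the homeomorphism group. By (F3), the exceptional set is measurable, so Fubini's theorem applies.

Write $e=d_\Gamma$. By Lemma A.1, for almost every $(x_1,\dots,x_e)$ the map $T(y)=(f(y),(W(y,x_j))_{j\le e})$ is injective on some open set $U$. Let $H$ be the stabilizer of $x_1,\dots,x_e$. Every $h\in H$ satisfies $T\circ h=T$.

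Fix a compact $K\subset U$ with nonempty interior. If $h\in H$ and $h(K)\subset U$, then $h$ is the identity on $K$, hence everywhere. So $H$ is discrete and therefore countable. By (F1), every nontrivial element of $H$ has a null set of fixed points. Almost every $x_{e+1}$ avoids all these sets. ∎

Let $\omega_1,\omega_2,\dots$ be independent with law $P'$. Call an $\mathcal X$-valued random variable *countable over* a finite index set $I$ if there are Borel functions $u_1,u_2,\dots$ such that it lies in $\{u_1(\omega_I),u_2(\omega_I),\dots\}$ almost surely.

**Lemma F.2.** A variable that is countable over $I$ and over $J$ is countable over $I\cap J$.

*Proof.* Let $u_s(\omega_I)$ and $v_t(\omega_J)$ be the two lists. Given $\omega_{I\cap J}$, the variables $u_s$ and $v_t$ are independent. So almost surely on $\{u_s=v_t\}$, the common value is an atom of the conditional law of $v_t$. By (F3), these atoms can be listed by Borel functions of $\omega_{I\cap J}$. ∎

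Put $N=N_d$ and $n=N-1\ge d+2$. For every set $J$ of $N$ indices, draw $X^J\in\mathcal X^J$ from the conditional law of $P^{\otimes N}$ given $\Phi_N=\Phi'_N(\omega_J)$, using independent auxiliary randomness. Since $\mu'_N\ll\mu_N$, the law of $X^J$ is absolutely continuous, and $\Phi_N(X^J)=\Phi'_N(\omega_J)$ almost surely. Below, the results of Section 3 are applied to the pair $(\Gamma,\Gamma)$.

**Step 1: consistency.** *If $I=J\cap J'$ has $n$ elements, then $X=X^J_I$ and $\tilde X=X^{J'}_I$ almost surely differ by an automorphism.*

By Lemma 3.5(1), they are almost surely matched. If $n\ge N(\Gamma)$, Propositions 3.6 and 3.7 prove the claim. Otherwise $N(\Gamma)=N_d$, and Proposition 3.4 gives $\nu_n=\nu_N=0$. We treat this case using the independence of the nodes.

Cover the generic set of $\mathcal X^n$ by countably many products of coordinate balls $U_\gamma$ on which $\Phi_n$ is an embedding. For $j\in J$, the subconfiguration $X^J_{J\setminus\{j\}}$ equals $(\Phi_n|_{U_\gamma})^{-1}(\Phi'_n(\omega_{J\setminus\{j\}}))$ for some $\gamma$. So $X^J_i$ is countable over $J\setminus\{j\}$ for every $j\ne i$. By Lemma F.2, it is countable over $\{i\}$. The same holds for $X^{J'}_i$.

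Since $X$ and $\tilde X$ are matched, $\tilde X=\Psi(X)$ for one of countably many analytic local diffeomorphisms $\Psi=(\Phi_n|_{U_\gamma})^{-1}\circ\Phi_n$. Each is defined on a product $O=\prod_iO_i$ of connected sets from a countable base. Up to a null set, the probability space is thus covered by countably many events of the form

$$X\in O,\qquad\tilde X=\Psi(X),\qquad X_i=\alpha_i(\omega_i),\qquad\tilde X_i=\beta_i(\omega_i)\quad(i\in I),$$

with $\Psi$ and the Borel maps $\alpha_i,\beta_i$ fixed.

Consider one such event of positive probability. Let $B_i$ be a null set that carries the singular part of the law of $\alpha_i(\omega_i)$. Almost surely $X_i\notin B_i$. Writing $\alpha(\omega)=(\alpha_i(\omega_i))_{i\in I}$, and likewise for $\beta$, we see that

$$E_0=\{\omega\in\Omega^I:\ \alpha(\omega)\in O,\ \ \alpha_i(\omega_i)\notin B_i\text{ for all }i,\ \ \Psi(\alpha(\omega))=\beta(\omega)\}$$

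has positive probability.

Fix $j\ne i$, and obtain $\hat\omega$ from $\omega$ by resampling coordinate $j$. By the Cauchy–Schwarz inequality, both lie in $E_0$ with positive probability. On that event,

$$\Psi_i(\alpha(\omega))=\beta_i(\omega_i)=\Psi_i(\alpha(\hat\omega)).$$

The point $(\alpha(\omega),\alpha_j(\hat\omega_j))$ has independent coordinates, and on that event they avoid the sets $B_l$. So its law restricted to that event is absolutely continuous. The analytic identity stating that $\Psi_i$ is unchanged when coordinate $j$ is replaced therefore holds on a subset of $O\times O_j$ of positive measure. By (F1), it holds everywhere.

Hence $\Psi$ is a product of $n\ge3$ node-wise maps, which satisfy (1). Proposition 3.7 proves the claim.

**Step 2: construction of $\psi$.** Let $I=[n]$ and $I_0=I\setminus\{1\}$, and let $u,v,w$ be three further indices. Put $\xi=X^{I\cup\{w\}}_I$. The pair $(\omega_I,\xi)$ is independent of $(\omega_u,\omega_v)$. By Lemma F.1, $\xi$ almost surely has trivial stabilizer.

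For $\omega\in\Omega$, define $\psi(\omega)$ to be a point $y$, if one exists, such that

$$(\xi,y)\text{ is generic},\qquad\Phi_N(\xi,y)=\Phi'_N(\omega_I,\omega)\notin Z_N.\tag{4}$$

Two such points give a matched pair at size $N\ge N(\Gamma)$. By Propositions 3.6 and 3.7, they differ by an automorphism that fixes $\xi$, so they coincide. Thus $\psi$ is well defined, and it is Borel by (F3). Extend it by a constant where (4) has no solution.

For $s\in\{u,v\}$, Step 1 gives an automorphism that moves $X^{I\cup\{s\}}$ to a configuration $(\xi,Y_s)$. Almost surely $Y_s$ satisfies (4) for $\omega=\omega_s$. So $Y_s=\psi(\omega_s)$ and $f'(\omega_s)=f(\psi\omega_s)$.

Now let $J=I_0\cup\{u,v\}$. By Step 1 again, for each $s\in\{u,v\}$ some automorphism $h_s$ moves $X^J_{I_0\cup\{s\}}$ to $(\xi_{I_0},Y_s)$. The maps $h_u$ and $h_v$ agree on $X^J_{I_0}$, which has at least $d+1$ nodes. By Lemma F.1, $h_u=h_v$. Hence, almost surely,

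$$W'(\omega_u,\omega_v)=W(X^J_u,X^J_v)=W(\psi\omega_u,\psi\omega_v).$$

The existence of solutions of (4) for $\omega_u$ and $\omega_v$ that satisfy this identity is a measurable condition on $(\omega_I,\xi,\omega_u,\omega_v)$, by (F3). By Fubini's theorem, almost every value of $(\omega_I,\xi)$ gives a map $\psi$ with the required properties.

**Step 3: the latent distribution.** Suppose that $\mu'_N=\mu_N$ and that the only automorphism is the identity. Then every $X^J$ has law $P^{\otimes N}$. Exchanging one index at a time in Step 1 gives $Y_u=X^{J^*}_u$ almost surely, for a set $J^*\ni u$ disjoint from $I\cup\{w\}$.

So $Y_u=\psi(\omega_u)$ has law $P$ and is independent of $(\omega_I,\xi)$. For almost every value of that pair we therefore have $\psi_\sharp P'=P$, and the graph laws agree at all sizes. ∎

## G Third-Party Results

**(F1) Identity theorem.** An analytic function on a connected analytic manifold either vanishes identically or has a null zero set. In particular, an analytic family of linear maps has its largest rank on an open set of full measure.

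**(F2) Analytic calculus.** The inverse function, constant rank and Frobenius theorems hold in the analytic category.

**(F3) Measurability.** In standard Borel spaces, projections of Borel sets are universally measurable, and a Borel set with countable sections is a countable union of graphs of Borel functions with Borel domains (Kechris, 1995, Theorems 21.10 and 18.10). The homeomorphism group of a manifold is a Polish group in the compact-open topology (Arens, 1946).
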